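# A Global Guarantee for SAM: Optimality on Rough High-Dimensional Landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

The SDE analysis of Compagnoni et al. (2023) attributes two competing effects to Sharpness-Aware Minimization (SAM): a noise-driven preference for flat regions and an attraction to saddle points. We determine the net outcome on an entire nonconvex landscape, in high dimension and under sufficiently strong additive Gaussian gradient noise. For any smooth confining loss, we show that SAM with a decaying radius tracks approximate local minima of the smoothed loss and descends at a rate set by their sharpness. The number of iterations does not depend on the dimension. We then consider a quadratic with arbitrary positive spectrum, perturbed by a multiscale Gaussian random field. We compute the lowest loss that a stable algorithm can reach on this landscape and prove that SAM attains it from every bounded initialization. At each intermediate radius, SAM is also optimal for the loss averaged over perturbations of that radius.

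## 1. Introduction

We consider the minimization of a nonconvex loss $f:\mathbb R^d\to\mathbb R$, with $d$ large, from the stochastic gradients

$$g_k(x)=\nabla f(x)+\sigma Z_k,\qquad Z_k\sim\mathcal N(0,I_d/d)\ \text{ i.i.d.}$$

Thus $\sigma$ is the typical norm of the noise. SGD performs the update $x_{k+1}=x_k-\eta g_k(x_k)$. SAM (Foret et al., 2021) first takes an ascent step with the same noise sample:

$$x_{k+1}=x_k-\eta\, g_k\Big(x_k+\rho_k\frac{g_k(x_k)}{\|g_k(x_k)\|}\Big).\tag{1}$$

Its unnormalized variant USAM (Andriushchenko & Flammarion, 2022) is

$$x_{k+1}=x_k-\eta\, g_k\big(x_k+\alpha_k\,g_k(x_k)\big).\tag{2}$$

Compagnoni et al. (2023) derived SDEs for these algorithms and analyzed them on quadratics under this noise model. They found that the ascent step makes the noise depend on the Hessian, and that it can turn saddles into attractors. A quadratic, however, has a single critical point. On a landscape with exponentially many, it remained open whether SAM stalls at saddles, how low it gets, and how flat its solutions are compared with those of other algorithms.

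We answer these questions as follows.

1. **A guarantee for general losses.** Above a fixed noise level, almost all iterates correspond to approximate local minima of a Gaussian smoothing of $f$. As the radius decays, their sharpness is converted into a decrease of the loss (Theorem 3.3).
2. **An exact threshold.** For rough quadratic landscapes we give an explicit value, Eq. (5), below which no stable algorithm can go (Theorem 4.3). This class contains SGD with any learning rate schedule and a dimension-free number of steps.
3. **SAM is optimal.** SAM attains this value from every bounded initialization. It also attains the corresponding value for the perturbation-averaged loss at every intermediate radius (Theorem 4.1).
4. **The role of the radius.** We compute the quadratic ("population") part of the loss along the trajectory (Corollary 4.4). We also show that the guarantee fails when the radius is set to zero (Proposition 4.5).

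## 2. Related Work

**Theory of SAM.** Bartlett et al. (2023), Wen et al. (2023) and Ahn et al. (2024) describe how SAM and related methods reduce sharpness near minimizers. Luo et al. (2025) extend the SDEs of Compagnoni et al. (2023), again by expanding in the radius. Convergence results for general nonconvex losses concern stationarity (Si & Yun, 2023; Oikonomou & Loizou, 2026), and Dufort-Labbé et al. (2026) study escape from individual narrow wells. We know of no earlier optimality result for SAM on a landscape with exponentially many critical points.

**Smoothing.** Minimizing a gradually less smoothed loss is known as graduated optimization. Existing guarantees follow a regular path of minimizers (Mobahi & Fisher, 2015; Hazan et al., 2016) or use a planted signal (Anandkumar et al., 2017). We need neither. Our change of variables resembles the one Kleinberg et al. (2018) use for SGD.

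**Random landscapes.** Isotropic Gaussian fields (Fyodorov, 2004; Bray & Dean, 2007) motivated the study of saddles in deep learning (Dauphin et al., 2014). Ben Arous et al. (2024) counted their critical points in an anisotropic quadratic well, which is our model.

For spherical spin glasses, Subag (2021) designed a Hessian-based algorithm, and Huang & Sellke (2021; 2023a) proved that stable algorithms cannot improve on it. Sellke (2023) showed that Langevin dynamics matches it in pure models. Physics calculations indicate that gradient flow falls short in many mixed models (Folena & Zamponi, 2023; Lang et al., 2026).

We borrow four ideas from this literature:

- uniform control of the Hessian spectrum (Subag, 2021);
- dimension-free escape from saddles of extensive index (Sellke, 2023);
- the extension of Kac–Rice bounds to approximate critical points (Huang & Sellke, 2023b);
- trees of correlated instances (Huang & Sellke, 2021).

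For an isotropic well, our threshold agrees with the spherical one optimized over the radius of the sphere. For a general spectrum it appears to be new.

## 3. Formal Statements & Insights: General Losses

All proofs are in the Appendix. We write $\overline{\operatorname{tr}}=\frac1d\operatorname{tr}$ and use operator norms for matrices and tensors. "With high probability" (w.h.p.) refers to $d\to\infty$ with all other parameters fixed.

**Assumption 3.1.** For some $L\ge1$, we have $\|x_0\|\le L$, $f\in C^3$, $f(0)\le L$, and for all $x$,

$$f(x)\ge \|x\|^2/L-L,\qquad \|\nabla^jf(x)\|\le L(1+\|x\|)\quad(j=1,2,3).$$

**Definition 3.2.** A point $y$ is a *$\delta$-local minimum* of $F$ if $\|\nabla F(y)\|\le\delta$ and at most $\delta d$ eigenvalues of $\nabla^2F(y)$ are below $-\delta$.

### 3.1 USAM

Fix an initial radius $\rho>0$ and a number of steps $K$, and set

$$s_k=\rho(1-k/K),\qquad t_k=s_k^2,\qquad \alpha_k=s_k/\sigma .$$

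With $Z\sim\mathcal N(0,I_d/d)$, define the smoothed loss and the center of the perturbation by

$$F_t(y)=\mathbb E f(y+\sqrt t\,Z),\qquad y_k=x_k+\alpha_k\nabla f(x_k).$$

Note that $F_{t_K}=f$ and $y_K=x_K$. The ascent step lands at $y_k+s_kZ_k$, so (2) reads exactly

$$x_{k+1}=x_k-\eta\big(\nabla F_{t_k}(y_k)+\xi_k\big),\tag{3}$$

where $\xi_k$ is conditionally centered. Lemma A.1 shows that its conditional covariance satisfies

$$\Sigma_k\succeq\frac{\sigma^2}{d}\big(I+\alpha_k\nabla^2F_{t_k}(y_k)\big)^2.\tag{4}$$

These are non-perturbative counterparts of the drift and the Hessian-dependent diffusion of Compagnoni et al. (2023).

**Theorem 3.3.** Given $L$ and $\rho$, there are constants $\sigma_0,R$ such that for every $\varepsilon\in(0,1)$ there are $\tau,T>0$, with $1/\tau$ and $T$ polynomial in $1/\varepsilon$, for which the following holds. Let $\sigma\ge\sigma_0$, $\eta=\tau/\sigma^2$ and $K=\lceil T/\eta\rceil$. Then w.h.p., uniformly over $f$ and $x_0$ satisfying Assumption 3.1, USAM satisfies $\|x_k\|,\|y_k\|\le R$ for all $k\le K$, and:

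(i) for all but at most $\varepsilon K$ indices $k$, the point $y_k$ is an $\varepsilon$-local minimum of $F_{t_k}$;

(ii) for all $0\le j<k\le K$,

$$F_{t_k}(y_k)\le F_{t_j}(y_j)-\frac12\sum_{i=j}^{k-1}(t_i-t_{i+1})\,\overline{\operatorname{tr}}\,\nabla^2F_{t_i}(y_i)+\varepsilon .$$

Consequently, a lower bound on the sharpness of approximate local minima at each scale gives an upper bound on the final loss.

The main role of $\sigma\ge\sigma_0$ is to ensure $\alpha_k\|\nabla^2f\|\le1/2$ along the trajectory. This keeps USAM below the threshold $\alpha|\lambda|=1$ at which Compagnoni et al. found that a direction of curvature $\lambda<0$ becomes attractive. The constant $\sigma_0$ does not depend on $\varepsilon$, so the deterministic part of the ascent step remains of order one as the accuracy increases.

### 3.2 SAM

**Corollary 3.4.** In the setting of Theorem 3.3, let $x_k'$ be the SAM iterates with the same initialization, noise, $\eta$ and $K$. For any $\varepsilon'>0$, we have $\max_k\|x_k'-x_k\|\le\varepsilon'$ w.h.p. in each of the following cases:

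(a) $\sigma\ge\sigma_0$, and $\rho_k$ is the deterministic schedule given by the medians of $\alpha_k\|g_k(x_k)\|$;

(b) $\rho_k=\rho(1-k/K)$, and $\sigma$ exceeds a constant depending only on $L,\rho,\varepsilon,\varepsilon'$.

## 4. Rough Quadratic Landscapes - Theory

### 4.1 The Model and Its Threshold

Let

$$f(x)=\tfrac12\langle x,Mx\rangle+G(x).$$

The matrix $M$ is deterministic and symmetric. Its eigenvalues lie in a fixed compact subset of $(0,\infty)$, and their empirical distribution converges to a measure $\pi$. The roughness $G$ is a centered Gaussian field with

$$\mathbb E\,G(x)G(y)=\frac1d\,\varphi\Big(\frac{\|x-y\|^2}{2}\Big),\qquad \varphi(u)=\int e^{-\lambda u}\,\nu(d\lambda),$$

where $\nu$ is any nonzero finite measure on $(0,\infty)$ with bounded support. Each $\lambda$ contributes roughness at length scale $\lambda^{-1/2}$. With this normalization, the two parts of $f$ have gradients and Hessians of the same order.

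When $\varphi''(0)\int m^{-2}\pi(dm)>1$, the expected number of critical points is exponential in $d$ (Ben Arous et al., 2024).

We measure flatness by the loss averaged over perturbations of radius $\sqrt t$. After removing a constant, this is

$$f_t(y):=F_t(y)-\tfrac t2\overline{\operatorname{tr}}M=\tfrac12\langle y,My\rangle+G_t(y),$$

where $G_t$ is the smoothing of $G$. Define

$$\gamma(z)=\int\frac{\pi(dm)}{m+z},\qquad h_*(v)=\min_{z\ge0}\{z+v\gamma(z)\},$$

$$\boxed{\ \mathcal E(t)=-\frac12\int_t^\infty h_*\big(\varphi''(u)\big)\,du.\ }\tag{5}$$

The integral converges because $h_*(v)\le v\gamma(0)$. Let $z(u)$ be the minimizer in $h_*(\varphi''(u))$. It is nonincreasing in $u$ and vanishes exactly for $u\ge t_*$, where

$$t_*=\inf\{t\ge0:\ \varphi''(t)\,|\gamma'(0)|\le1\}.$$

For $t\ge t_*$ we therefore have $\mathcal E(t)=-\frac12|\varphi'(t)|\gamma(0)$.

### 4.2 SAM Attains the Threshold

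**Theorem 4.1.** Let $\rho>\sqrt{t_*}$ and $L_0>0$. There is $\sigma_0$ such that for every $\varepsilon\in(0,1)$ there are $\tau,T>0$, independent of $d$, for which the following holds. Let $\sigma\ge\sigma_0$, $\eta=\tau/\sigma^2$ and $K=\lceil T/\eta\rceil$. Let $\|x_0\|\le L_0$, where $x_0$ may depend on $G$ but not on the noise. Then w.h.p. USAM satisfies

$$f_{t_k}(y_k)\le\mathcal E(t_k)+\varepsilon\qquad\text{for all }\varepsilon K\le k\le K .$$

In particular, $f(x_K)\le\mathcal E(0)+\varepsilon$. The same conclusions hold for SAM in both cases of Corollary 3.4.

For example, take $M=\mu I$ and roughness of amplitude $a$ and length $l$, that is, $\varphi(u)=a^2e^{-u/l^2}$ with $a>\mu l^2$. Then

$$\sqrt{t_*}=l\sqrt{2\log\frac{a}{\mu l^2}},\qquad \mathcal E(0)=-2a+\mu l^2\Big(\frac32+\log\frac a{\mu l^2}\Big).$$

The initial radius only has to exceed the length of the roughness by a logarithmic factor.

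### 4.3 No Stable Algorithm Does Better

We represent $G$ and the internal randomness of an algorithm by one sequence $\omega$ of independent standard Gaussians. The following notion is a form of the overlap concentration of Huang & Sellke (2021).

**Definition 4.2.** A sequence of measurable maps $\mathcal A(\omega)\in\mathbb R^d$, bounded uniformly in $d$, is *stable* if

$$\sup_{p\in[0,1]}\operatorname{Var}\big\langle\mathcal A(\omega),\mathcal A(\omega_p)\big\rangle\to0,$$

where $\omega_p$ is a copy of $\omega$ with coordinatewise correlation $p$.

Gradient methods with Lipschitz updates and a dimension-free number of steps are stable, once the output is projected on a fixed ball (Lemma C.1). This covers SGD with any learning rate schedule, momentum and iterate averaging. It also covers the points $y_k$ of Theorem 4.1 when $x_0$ is deterministic.

**Theorem 4.3.** For every stable $\mathcal A$, every $t\ge0$ and every $\varepsilon>0$, w.h.p.

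$$f_t(\mathcal A)\ge\mathcal E(t)-\varepsilon .$$

Hence $\mathcal E(t)$ is the exact threshold for stable algorithms, and a single run of SAM attains it at every radius below $\rho$.

### 4.4 The Role of the Radius

One may view the quadratic as a population loss and $G$ as the sampling error of the training loss. Define

$$\mathcal P(t)=\frac12\int_t^\infty\varphi''(u)\int\frac{m}{(m+z(u))^2}\,\pi(dm)\,du .$$

**Corollary 4.4.** In Theorem 4.1, let $x_0$ be deterministic. For every $\varepsilon'>0$, if $\varepsilon$ is small enough then w.h.p.

$$\big|\tfrac12\langle y_k,My_k\rangle-\mathcal P(t_k)\big|\le\varepsilon'\qquad\text{for all }\varepsilon K\le k\le K.$$

The function $\mathcal P$ is strictly decreasing. In this model, stopping at a larger radius therefore gives a strictly smaller population loss.

Finally, the ascent step cannot be removed from Theorem 4.1.

**Proposition 4.5.** For every $\Delta>0$ there are a rough quadratic model and a bounded $G$-dependent initialization such that SGD, run with the $\sigma,\eta,K$ of Theorem 4.1 for small $\varepsilon$, has $f(x_K)\ge\Delta$ w.h.p.

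From the same point, SAM comes within $\varepsilon$ of $\mathcal E(0)<0$ or goes below it.

## 5. Discussion

### 5.1 Future Work

Theorem 3.3 applies whenever the sharpness of approximate local minima can be bounded at each scale. Random nonlinear least squares is a natural next case. It would also be useful to allow anisotropic and state-dependent gradient noise.

### 5.2 Limitations

The noise is additive, isotropic and not too small. For SAM with the linear schedule, the required noise level also depends on the accuracy. The lower bound concerns stable algorithms, not all polynomial-time algorithms. Proposition 4.5 uses an adversarial initialization, and we do not prove that tuned SGD from a typical initialization misses the threshold. The gain comes from the noise in the ascent step; the deterministic part of that step is only shown to be harmless. We report no experiments.

### 5.3 Conclusion

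Below the threshold for attraction to saddles, noisy SAM performs preconditioned descent on a smoothed loss, and its Hessian-dependent noise is strong enough to leave saddles of extensive index. On rough quadratic landscapes, decaying the radius makes SAM optimal among stable algorithms, both for the loss and for its averages over perturbations.

## A. Theoretical Framework - General Losses

In this section, $C$, $c$ and the constants in $O(\cdot)$ depend only on $L$ and $\rho$. The symbol $o(1)$ denotes a quantity that tends to zero in probability as $d\to\infty$. Since $K$ does not depend on $d$, estimates that hold w.h.p. can be imposed at all steps simultaneously.

For $t\le\rho^2$, Assumption 3.1 gives

$$F_t(y)\ge\|y\|^2/L-L,\qquad\|\nabla^jF_t(y)\|\le L(1+\rho+\|y\|)\quad(j=1,2,3).$$

On bounded sets, $F_t$, $\nabla F_t$ and $\nabla^2F_t$ are Lipschitz in $\sqrt t$. Moreover, $F_t$ solves the heat equation $\partial_tF_t=\frac12\overline{\operatorname{tr}}\,\nabla^2F_t$.

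Choose $r>2L$ with

$$r^2/L-L>L(1+2L+\rho)^2+\tfrac12\rho^2L(1+\rho+r)+1,\tag{6}$$

and set

$$R=2r+1,\qquad \sigma_0=\max\{1,\ 2\rho L(1+\rho+R)\}.$$

For $\sigma\ge\sigma_0$ we have $\alpha_kL\le1/2$. Hence $\|x_k\|\le2\|y_k\|+1$ and $\|y_0\|\le2L$. Since $f(x)\le L(1+\|x\|)^2$, we also have $F_{t_0}(y_0)\le L(1+2L+\rho)^2$.

Write

$$w_k=\nabla F_{t_k}(y_k),\qquad H_k=\nabla^2F_{t_k}(y_k),\qquad A_k=I+\alpha_k\nabla^2f(x_k).$$

Let $k_*$ be the first index with $\|y_k\|>r$. For $k<k_*$, the spectra of $A_k$ and $I+\alpha_kH_k$ lie in $[1/2,3/2]$.

### A.1 Formal Derivation - USAM

**Lemma A.1.** Conditionally on the past, on $\{k<k_*\}$, the noise $\xi_k$ is centered and satisfies (4). Moreover,

$$\frac{\sigma^2}{4d}I\preceq\Sigma_k\preceq\frac{C\sigma^2}{d}I,\qquad \operatorname{Var}\|B\xi_k\|^2\le\frac{C\sigma^4}{d}$$

for every matrix $B$ determined by the past with $\|B\|\le2$.

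*Proof.* We have $\xi_k=\nabla f(y_k+s_kZ_k)+\sigma Z_k-w_k$, which is centered. Its Jacobian in $Z_k$ is $s_k\nabla^2f(y_k+s_kZ_k)+\sigma I$. Both $\xi_k$ and this Jacobian have norm at most $C\sigma(1+\|Z_k\|)$, so the Gaussian Poincaré inequality gives the two upper bounds.

Gaussian integration by parts gives $\mathbb E[\xi_kZ_k^\top]=\frac\sigma d(I+\alpha_kH_k)$. The covariance of $\xi_k$ dominates that of its linear regression on $Z_k$. This is (4), which implies the lower bound. ∎

Chebyshev's inequality now gives $\langle v,\xi_k\rangle=o(1)$ for any $v$ that is determined by the past and bounded in probability. By induction on $n$, if such a $v$ and matrices $B_i$ with $\|B_i\|\le2$ are determined at time $j$, then before $k_*$,

$$\Big\|v+\sum_{i<n}B_i\xi_{j+i}\Big\|^2=\|v\|^2+\sum_{i<n}\operatorname{tr}(B_i\Sigma_{j+i}B_i^\top)+o(1).\tag{7}$$

We set $T=\theta/\tau$, where $\tau\le\theta^2\le1$ are chosen below.

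**Lemma A.2 (Descent).** For $\theta=c\varepsilon$ with $c$ small, w.h.p. $k_*>K$, statement (ii) of Theorem 3.3 holds, and

$$\eta\sum_{k<K}\|w_k\|^2\le C.\tag{8}$$

*Proof.* Let $b=\eta\sigma$. Then

$$b^2=\eta\tau,\qquad b\le\tau\le\theta,\qquad Kb^2\le2\theta,\qquad 1/K\le b^2/\theta\le b .$$

Let $k<k_*$ and $\|Z_k\|\le2$, so that $\|x_{k+1}-x_k\|\le Cb$. Expanding $\nabla f$ and using $|\alpha_{k+1}-\alpha_k|\le\rho/K$, we get

$$y_{k+1}-y_k=-\eta A_k(w_k+\xi_k)+O(b^2/\theta),\qquad\|y_{k+1}-y_k\|\le Cb .$$

Since $A_k\succeq I/2$ and $\langle A_kw_k,\xi_k\rangle=o(1)$,

$$\begin{aligned}F_{t_k}(y_{k+1})-F_{t_k}(y_k)&\le-\tfrac\eta2\|w_k\|^2+C\|w_k\|\,\eta\tau/\theta+Cb^2+o(1)\\&\le-\tfrac\eta4\|w_k\|^2+Cb^2+o(1).\end{aligned}$$

The second line uses Young's inequality and $\tau\le\theta^2$. The heat equation gives

$$F_{t_{k+1}}(y_{k+1})-F_{t_k}(y_{k+1})=-\tfrac12(t_k-t_{k+1})\big(\overline{\operatorname{tr}}H_k+O(b)\big).$$

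Summing, for $j<k\le\min(K,k_*)$,

$$F_{t_k}(y_k)+\frac\eta4\sum_{i=j}^{k-1}\|w_i\|^2\le F_{t_j}(y_j)-\frac12\sum_{i=j}^{k-1}(t_i-t_{i+1})\overline{\operatorname{tr}}H_i+C\theta+o(1).\tag{9}$$

Choose $\theta$ so that $C\theta\le\varepsilon/2$. If $k_*\le K$, then (9) with $j=0$ and $k=k_*$, together with (6), gives $\|y_{k_*}\|<r$, a contradiction. Both remaining claims now follow from (9). ∎

*Proof of Theorem 3.3.* It remains to prove (i). Let $S\ge1$ and $n=\lceil S/\eta\rceil$, so that $n/K\le2S\tau/\theta$. For $j\le K-n$, put

$$D_j=\eta\sum_{i<n}\|w_{j+i}\|^2 .$$

Call $j$ *calm* if $j\le K-n$, $\|w_j\|\le\varepsilon$ and $D_j\le C_1S\tau/(\varepsilon\theta)$. By (8), $\sum_jD_j\le Cn$. The number of indices that are not calm is therefore at most

$$K\Big(\frac{2S\tau}\theta+\frac{C\tau}{\theta\varepsilon^2}+\frac{C\varepsilon}{C_1}\Big).$$

This is at most $\varepsilon K$ when $C_1$ is large and $\tau$ is small. We show that w.h.p. $y_j$ is an $\varepsilon$-local minimum for every calm $j$.

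Fix a calm $j$ and let $u_i=x_{j+i}-x_j$ for $i\le n$. By (3), Cauchy–Schwarz and (7),

$$\|u_i\|^2\le2n\eta D_j+Cnb^2+o(1)\le U\tau,\qquad U:=CS^2/(\varepsilon\theta).$$

A Taylor expansion gives

$$w_{j+i}=w_j+H_jA_ju_i+e_i,\qquad\|e_i\|\le C(\|u_i\|^2+n/K)\le CU\tau .$$

Put $X=-A_j^{1/2}H_jA_j^{1/2}$ and $v_i=A_j^{1/2}u_i$. Then

$$v_{i+1}=(I+\eta X)v_i-\eta A_j^{1/2}(w_j+\xi_{j+i}+e_i).$$

Let $P$ be the spectral projector of $X$ on $[\varepsilon/2,\infty)$, and let $Q_i=(I+\eta XP)^{-i}P$. Solving the recursion on the range of $P$ yields

$$Q_nv_n=-\eta\sum_{i<n}Q_{i+1}A_j^{1/2}(w_j+\xi_{j+i})-\eta\sum_{i<n}Q_{i+1}A_j^{1/2}e_i.\tag{10}$$

The left side has norm at most $2e^{-\varepsilon S/4}\sqrt{U\tau}$, and the last term has norm at most $CSU\tau$. For $i\le\lceil1/\eta\rceil$ we have $Q_i\succeq e^{-2\|X\|}P$. By (7) and Lemma A.1, the first term on the right thus has squared norm at least

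$$\frac{b^2}{8}\sum_{i<n}\overline{\operatorname{tr}}\,Q_{i+1}^2+o(1)\ge c\,\tau\,\overline{\operatorname{tr}}P+o(1).$$

Dividing the resulting inequality by $\sqrt\tau$, we obtain

$$c\sqrt{\overline{\operatorname{tr}}P}\le2e^{-\varepsilon S/4}\sqrt U+CSU\sqrt\tau+o(1).$$

Take $S=(C_2/\varepsilon)\log(C_2/\varepsilon)$ with $C_2$ large, and then $\tau=c_2\varepsilon^{12}$ with $c_2$ small. All the smallness conditions above hold, and $\overline{\operatorname{tr}}P\le\varepsilon$ w.h.p.

Finally, let $e$ lie in the span of the eigenvectors of $H_j$ with eigenvalue below $-\varepsilon$, and put $v=A_j^{-1/2}e$. Then

$$\langle v,Xv\rangle\ge\varepsilon\|e\|^2\ge\tfrac\varepsilon2\|v\|^2.$$

By the min-max principle, this span has dimension at most $\operatorname{tr}P\le\varepsilon d$. ∎

### A.2 Formal Derivation - SAM

We use the following consequence of the Gaussian isoperimetric inequality.

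**(GC)** Let $\omega$ be a sequence of independent standard Gaussians. Suppose that a real function $Y$ satisfies $|Y(\omega)-Y(\omega')|\le C'd^{-1/2}\|\omega-\omega'\|_2$ for all $\omega,\omega'$ in an event of probability tending to one, with $C'$ independent of $d$. Then $Y$ differs from its median by $o(1)$.

*Proof of Corollary 3.4.* USAM coincides with SAM run with the random radii $r_k=\alpha_k\|g_k(x_k)\|$. We have

$$\|g_k(x_k)\|^2=\sigma^2+\|\nabla f(x_k)\|^2+o(1).\tag{11}$$

In particular, w.h.p. $\|g_k(x_k)\|\ge1/2$ and $r_k\le C$. Recall that $\big\|\frac g{\|g\|}-\frac{g'}{\|g'\|}\big\|\le2\|g-g'\|/\|g\|$. Hence $\delta_k=\|x_k'-x_k\|$ satisfies

$$\delta_{k+1}\le(1+C\eta)\delta_k+C\eta|\rho_k-r_k|$$

as long as $\delta_k\le1$. It follows that $\max_k\delta_k\le e^{CT}\max_k|\rho_k-r_k|$ whenever the right side is at most one.

In case (b), (11) gives $|\rho_k-r_k|\le C/\sigma^2+o(1)$. Since $T$ does not depend on $\sigma$, the claim follows for large $\sigma$.

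In case (a), on the event that all $\|Z_i\|\le2$, induction shows that $r_k$ is a Lipschitz function of $(Z_i)$ with a constant independent of $d$. By (GC), $\rho_k-r_k=o(1)$. ∎

## B. Analysis of the Rough Quadratic Loss

From now on, constants may also depend on the model. We use the Dudley, Borell–TIS and Sudakov–Fernique inequalities (Adler & Taylor, 2007). The last one states that, of two Gaussian processes with equal means, the one with smaller increment variances has the smaller expected supremum.

### B.1 Preliminaries

**Derivative bounds.** For $j\le3$, consider the process $\nabla^jG(x)[v_1,\dots,v_j]$, indexed by $\|x\|\le n$ and unit vectors $v_i$. Its variance is $O(1/d)$, and its canonical metric is at most $Cd^{-1/2}$ times the Euclidean one. By Dudley and Borell–TIS, its supremum exceeds $Cn$ with probability at most $e^{-cdn^2}$. Summing over $n\ge1$, w.h.p.

$$\|\nabla^jG(x)\|\le C(1+\|x\|)\qquad\text{for all }x\text{ and }0\le j\le3 .$$

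Thus Assumption 3.1 holds w.h.p. for some constant $L\ge L_0$. Let $R$ be the radius from Theorem 3.3.

**The smoothed field.** A Gaussian integral shows that $G_t$ has a covariance of the same form as $G$, with $\varphi$ replaced by

$$\varphi_{t,d}(u)=\int(1+2\lambda t/d)^{-d/2}\exp\Big(-\frac{\lambda u}{1+2\lambda t/d}\Big)\nu(d\lambda).$$

This function is convex and decreasing. It converges locally uniformly to $\varphi(t+u)$, together with its derivatives.

Fix $t$ and put $a=|\varphi'(t)|$, $v=\varphi''(t)$ and $h_t(y)=\overline{\operatorname{tr}}\,\nabla^2G_t(y)$. Differentiating the covariance gives the following joint law at a point $y$. It does not depend on $y$, and the parameters are stated up to factors $1+o(1)$.

- $\nabla G_t\sim\mathcal N(0,aI/d)$ is independent of $(G_t,\nabla^2G_t)$.
- $h_t\sim\mathcal N(0,v/d)$ and $\mathbb E[G_t\mid h_t]=-(a/v)h_t$.
- $\zeta:=G_t-\mathbb E[G_t\mid h_t]$ is independent of $h_t$ and has variance $O(1/d)$.
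- $\nabla^2G_t-h_tI$ is the traceless part of a GOE matrix with off-diagonal variance $v/d$.

**The limiting spectrum.** The spectral distribution of $M$ plus such a GOE matrix converges to the free convolution $\pi_v$ of $\pi$ with the semicircle law of variance $v$ (Pastur, 1972). Let

$$e_v=-\min\operatorname{supp}\pi_v,\qquad z_v=\inf\{z>-\min\operatorname{supp}\pi:\ v|\gamma'(z)|<1\}.$$

By Biane (1997), the map $z\mapsto z+v\gamma(z)$ is an increasing bijection from $(z_v,\infty)$ to $(e_v,\infty)$, and on this interval

$$\int\frac{\pi_v(d\lambda)}{\lambda+z+v\gamma(z)}=\gamma(z).\tag{12}$$

If $v|\gamma'(0)|\ge1$, then $z_v\ge0$ and $e_v=h_*(v)$. If $t>t_*$, then $z_v<0$.

### B.2 Approximate Local Minima

**Lemma B.1.** Fix $t\in[0,\rho^2]$. For every Lipschitz function $\psi$,

$$\sup_{\|y\|\le R}\Big|\overline{\operatorname{tr}}\,\psi\big(\nabla^2f_t(y)\big)-\int\psi\big(\lambda+h_t(y)\big)\pi_v(d\lambda)\Big|=o(1).\tag{13}$$

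Moreover, for every $\varepsilon>0$ there is $\delta>0$ such that w.h.p. every $\delta$-local minimum $y$ of $f_t$ with $\|y\|\le R$ satisfies $h_t(y)\ge e_v-\varepsilon$.

*Proof.* Fix $y$ and a real number $h$. By Pastur's theorem, the mean of

$$\overline{\operatorname{tr}}\,\psi\big(M+\nabla^2G_t(y)-h_t(y)I+hI\big)$$

converges to $\int\psi(\lambda+h)\pi_v(d\lambda)$. A deviation of fixed size has probability at most $e^{-cd^2}$ (Guionnet & Zeitouni, 2000). We take a union bound over a net of $e^{O(d)}$ pairs $(y,h)$ and pass to all points with the derivative bounds. This proves (13).

If $h_t(y)<e_v-\varepsilon$, then (13) shows that a positive fraction of the eigenvalues of $\nabla^2f_t(y)$ lie below $-\varepsilon/2$. This fraction is bounded below independently of $y$ and $d$, so $y$ is not a $\delta$-local minimum for small $\delta$. ∎

**Lemma B.2.** Fix $t\in(t_*,\rho^2]$ and $\varepsilon>0$. There is $\delta>0$ such that w.h.p. every $\delta$-local minimum $y$ of $f_t$ with $\|y\|\le R$ satisfies $|f_t(y)-\mathcal E(t)|\le\varepsilon$.

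*Proof.* Let $h_0=v\gamma(0)$. Call $y$ *$\kappa$-typical* if

$$|h_t(y)-h_0|\le\kappa,\qquad|\zeta(y)|\le\kappa,\qquad|\langle y,My\rangle-a\gamma(0)|\le\kappa .$$

At such a point,

$$f_t(y)=\tfrac12a\gamma(0)-\tfrac av h_0+O(\kappa)+o(1)=\mathcal E(t)+O(\kappa)+o(1).$$

It therefore suffices to show, for fixed $\kappa>0$ and small $\delta$, that all the $\delta$-local minima in question are $2\kappa$-typical.

*Step 1: the exponent.* For $h\ge e_v$, define

$$\Theta(h)=\int\log(\lambda+h)\,\pi_v(d\lambda)-\int\log m\,\pi(dm)-\frac{h^2}{2v}.$$

Write $h=z+v\gamma(z)$ with $z>z_v$. By (12), $\Theta'(h)=-z/v$. Also,

$$\int\log(\lambda+h)\,\pi_v(d\lambda)=\int\log(m+z)\,\pi(dm)+\tfrac v2\gamma(z)^2,$$

because both sides have the same derivative in $z$ and their difference vanishes as $z\to\infty$. Since $z_v<0$, it follows that $\Theta$ has a unique maximum at $h_0$, where $\Theta(h_0)=0$.

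For $\beta>0$, put

$$\ell_\beta(h)=\int\log\max(|\lambda+h|,\beta)\,\pi_v(d\lambda).$$

This function is $\beta^{-1}$-Lipschitz. Let $\Theta_\beta$ be $\Theta$ with its first integral replaced by $\ell_\beta$. Let $I_\beta=[e_v-\beta,C]$, where $C$ bounds $h_t$ on the ball of radius $R+1$. As $\beta\downarrow0$, the continuous functions $\Theta_\beta$ decrease, with limit $\Theta$ on $[e_v,C]$. By compactness,

$$\limsup_{\beta\to0}\,\sup_{I_\beta}\Theta_\beta\le0,\qquad\limsup_{\beta\to0}\ \sup_{h\in I_\beta,\ |h-h_0|\ge\kappa}\Theta_\beta(h)<0.\tag{14}$$

*Step 2: one atypical minimum forces a large volume.* Let $V_d$ be the volume of the unit ball. Let $\mathcal S$ be the set of points that are not $\kappa$-typical and satisfy $h_t(y)\in I_\beta$ and $\|\nabla f_t(y)\|\le\beta^3(1+C\beta)$. Define

$$\mathcal V=\frac1{V_d\,\beta^{3d}}\int_{\mathcal S}e^{d\,\ell_\beta(h_t(y))}\,dy .$$

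Take $\delta\le\beta^4$ so small that Lemma B.1 gives $h_t\ge e_v-\beta/2$ at $\delta$-local minima. Suppose that $\bar y$ is such a minimum and is not $2\kappa$-typical. Let $\lambda_i$ be the eigenvalues of $\nabla^2f_t(\bar y)$. In its eigenbasis, consider the ellipsoid of points $\bar y+u$ with

$$\sum_i\max(|\lambda_i|,\beta)^2u_i^2\le\beta^6 .$$

On this ellipsoid $\|u\|\le\beta^2$, so $\|\nabla f_t\|\le\beta^4+\beta^3+C\beta^4$. The three statistics defining typicality change by $O(\beta^2)$, and $\ell_\beta(h_t)$ changes by $O(\beta)$. For small $\beta$, the ellipsoid is therefore contained in $\mathcal S$. By (13), its volume is

$$V_d\,\beta^{3d}\exp\big(-d[\ell_\beta(h_t(\bar y))+o(1)]\big).$$

Hence, outside an event of vanishing probability, the existence of $\bar y$ implies $\mathcal V\ge e^{-C\beta d}$.

*Step 3: the expected volume is small.* At a fixed $y$ we have $\nabla f_t(y)=My+g$. The variables $g,h_t,\zeta$ are independent, and their laws do not depend on $y$. Fubini's theorem and the substitution $y=M^{-1}(u-g)$ give

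$$\mathbb E\,\mathcal V\le\frac{(1+C\beta)^d}{\det M}\sup_{\|u\|\le2\beta^3}\mathbb E\Big[e^{d\,\ell_\beta(h_t)}\,\mathbf 1\{h_t\in I_\beta\}\,\mathbf 1_{E_1\cup E_2\cup E_3}\Big],$$

where

$$E_1=\{|h_t-h_0|>\kappa\},\qquad E_2=\{|\zeta|>\kappa\},$$

$$E_3=\{|\langle g-u,M^{-1}(g-u)\rangle-a\gamma(0)|>\kappa\}.$$

For any Borel set $J\subset I_\beta$, the Gaussian density of $h_t$ gives

$$(\det M)^{-1}\,\mathbb E\big[e^{d\,\ell_\beta(h_t)}\mathbf 1\{h_t\in J\}\big]\le\exp\big(d[\sup\nolimits_J\Theta_\beta+o(1)]\big).$$

The events $E_2$ and $E_3$ are independent of $h_t$. By Gaussian concentration, they have probability at most $e^{-c(\kappa)d}$ for all small $\beta$. With (14), this yields $\mathbb E\,\mathcal V\le e^{-c'd}$ for all small $\beta$ and large $d$, where $c'>0$ does not depend on $\beta$. Choose $\beta$ with $C\beta<c'$ and apply Markov's inequality. ∎

### B.3 Proof of Theorem 4.1

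We may assume that $\varepsilon<1/2$ is so small that $(1-2\varepsilon)^2\rho^2\ge t_*+\varepsilon$.

The function $f_t$ and its first two derivatives are Lipschitz in $\sqrt t$ on the ball of radius $R$. Hence Lemmas B.1 and B.2 extend from a given $t$ to a neighborhood of it, after halving $\delta$ and doubling the error. By compactness there is $\delta\in(0,\varepsilon)$ such that w.h.p., simultaneously in $t$, every $\delta$-local minimum $y$ of $f_t$ with $\|y\|\le R$ satisfies

$$h_t(y)\ge h_*(\varphi''(t))-\varepsilon\quad\text{if }0\le t<t_*,\tag{15}$$

$$f_t(y)\le\mathcal E(t)+\varepsilon\quad\text{if }t_*+\varepsilon\le t\le\rho^2.\tag{16}$$

Apply Theorem 3.3 with accuracy $\delta$, conditionally on $G$ and $x_0$. Note that $K\ge1/\delta$. Call an index $i$ *good* if $y_i$ is a $\delta$-local minimum of $f_{t_i}$. Subtracting the contribution of $M$ from statement (ii) gives

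$$f_{t_k}(y_k)\le f_{t_j}(y_j)-\frac12\sum_{i=j}^{k-1}(t_i-t_{i+1})\,h_{t_i}(y_i)+\delta.\tag{17}$$

Fix $k\ge\varepsilon K$, and let $k'$ be the largest index at most $k$ with $t_{k'}\ge t_*+\varepsilon$. Then $k'\ge\varepsilon K$, so the interval $[k'-\varepsilon K,k']$ contains a good index $j$. By (16), $f_{t_j}(y_j)\le\mathcal E(t_j)+\varepsilon$.

In (17), the indices that are not good or have $t_i\ge t_*$ carry a total weight $\sum(t_i-t_{i+1})\le C\varepsilon$. On these indices, $|h_{t_i}(y_i)|$ and $h_*(\varphi''(t_i))$ are at most $C$. All other indices satisfy (15). Comparing the Riemann sum with its integral,

$$f_{t_k}(y_k)\le\mathcal E(t_j)-\frac12\int_{t_k}^{t_j}h_*(\varphi''(u))\,du+C\varepsilon=\mathcal E(t_k)+C\varepsilon .$$

Rescaling $\varepsilon$ proves the claim for USAM. The claim for SAM follows from Corollary 3.4, since $x\mapsto f_{t_k}(x+\alpha_k\nabla f(x))$ is Lipschitz on bounded sets. ∎

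## C. The Lower Bound for Stable Algorithms

**Lemma C.1.** Consider an algorithm that starts from a bounded deterministic point and performs a fixed number of operations. Each operation evaluates $\nabla f$, or applies a map to earlier results and the vectors $Z_k$. Suppose these maps are bounded and Lipschitz on bounded sets, uniformly in $d$. Then the output, projected on a fixed ball, is stable.

*Proof.* Write $G=d^{-1/2}\sum_i\omega_i\Phi_i$. For every unit vector $e$, we have $\sum_i\langle\nabla\Phi_i(x),e\rangle^2=|\varphi'(0)|$. Replacing $\omega$ by $\omega'$ thus changes $\nabla G(x)$ and each $Z_k$ by at most $Cd^{-1/2}\|\omega-\omega'\|_2$.

Restrict to the event that Assumption 3.1 holds and all $\|Z_k\|\le2$. By induction, the output is $C'd^{-1/2}$-Lipschitz in $\omega$ on this event, with $C'$ independent of $d$. Write $\omega_p=p\omega+\sqrt{1-p^2}\,\tilde\omega$ and apply (GC) to the inner product as a function of $(\omega,\tilde\omega)$. The constants are uniform in $p$ and the inner product is bounded, so its variance tends to zero uniformly. ∎

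The same proof covers the SAM runs of Corollary 3.4. There, w.h.p. the normalization is only applied to vectors with norm bounded away from zero.

*Proof of Theorem 4.3.* Suppose that $f_t(\mathcal A)<\mathcal E(t)-\varepsilon$ with probability at least $p_*>0$ along a subsequence of dimensions. We call this event success.

*Step 1: a tree of instances.* Let $\chi(p)=\mathbb E\langle\mathcal A(\omega),\mathcal A(\omega_p)\rangle$. By the Hermite expansion, $\chi$ is a power series with nonnegative coefficients, so it is continuous and nondecreasing on $[0,1]$. Fix $J$ and choose $0=p_0\le\dots\le p_J=1$ such that the values $q_j=\chi(p_j)$ are equally spaced. Write $q=q_J$, and let $\Delta=O(1/J)$ be the spacing.

Take the $N$-ary tree of depth $J$, with $n=N^J$ leaves. Attach an independent copy of $\omega$ to each vertex. For a leaf $a$, whose ancestor at depth $j$ is $a|j$, put

$$\omega^a=\sum_{j=1}^J\sqrt{p_j-p_{j-1}}\ \omega^{(a|j)}.$$

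If the last common ancestor of $a$ and $b$ has depth $a\wedge b$, then $\omega^a$ and $\omega^b$ have correlation $p_{a\wedge b}$. Let $f_t^a$ and $G_t^a$ be the corresponding losses and fields. Set $Q_{ab}=q_{a\wedge b}$ and

$$\mathcal M=\min\Big\{\frac1n\sum_af_t^a(x^a):\ \langle x^a,x^b\rangle=Q_{ab}\text{ for all }a,b\Big\}.$$

Applying Jensen's inequality at each level, the algorithm succeeds at all leaves with probability at least $p_*^n$. By stability, the $d\times n$ matrix $W$ of its outputs satisfies $W^\top W=Q+o(1)$. In the polar decomposition $W=U(W^\top W)^{1/2}$, replace the second factor by $Q^{1/2}$. This moves each output by $o(1)$ and makes the Gram matrix exactly $Q$. Therefore

$$\mathbb P\big(\mathcal M\le\mathcal E(t)-\varepsilon/2\big)\ge p_*^n-o(1).\tag{18}$$

By Borell–TIS, $\mathcal M-\mathbb E\mathcal M=o(1)$. We obtain a contradiction by bounding $\mathbb E\mathcal M$ from below.

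*Step 2: comparison with a linear field.* Let $u_j=q-q_j$ and $\Gamma_j=p_j|\varphi_{t,d}'(u_j)|$, so that $0=\Gamma_0\le\dots\le\Gamma_J$. Attach independent vectors $g_\bullet\sim\mathcal N(0,I/d)$ to the vertices, and put

$$g^a=\sum_{j=1}^J\sqrt{\Gamma_j-\Gamma_{j-1}}\ g_{a|j}.$$

Let $(x^a)$ and $(y^a)$ both have Gram matrix $Q$, and write $R_{ab}=\langle x^a,y^b\rangle$. Then $\|x^a-y^b\|^2/2=q-R_{ab}$. By convexity of $\varphi_{t,d}$,

$$\begin{aligned}\mathbb E\Big(\sum_a\big[G_t^a(x^a)-G_t^a(y^a)\big]\Big)^2&=\frac2d\sum_{a,b}p_{a\wedge b}\big[\varphi_{t,d}(q-Q_{ab})-\varphi_{t,d}(q-R_{ab})\big]\\&\le\frac2d\sum_{a,b}\Gamma_{a\wedge b}(Q_{ab}-R_{ab})\\&=\mathbb E\Big(\sum_a\langle g^a,x^a-y^a\rangle\Big)^2.\end{aligned}$$

Let $\operatorname{Av}$ denote the average over leaves. Sudakov–Fernique gives

$$\mathbb E\mathcal M\ge\mathbb E\min\operatorname{Av}\big[\tfrac12\langle x^a,Mx^a\rangle+\langle g^a,x^a\rangle\big],\tag{19}$$

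with the same constraint in the minimum.

*Step 3: decomposition along the tree.* Let $\bar x_w$ be the mean of the $x^a$ below a vertex $w$, and put $D_j^a=\bar x_{a|j}-\bar x_{a|j-1}$. These are martingale increments for a uniformly random leaf. At depth $j$ we have $\|\bar x_w\|^2=q_j+O(1/N)$. Hence

$$\operatorname{Av}\|D_j^a\|^2=\Delta+O(1/N),\qquad\operatorname{Av}\langle x^a,Mx^a\rangle\ge\sum_j\operatorname{Av}\langle D_j^a,MD_j^a\rangle .$$

Moreover,

$$\operatorname{Av}\langle g_{a|j},x^a\rangle=\operatorname{Av}\langle g_{a|j},D_j^a\rangle+\operatorname{Av}\langle g_{a|j},\bar x_{a|j-1}\rangle .$$

The last term involves the vectors $g_\bullet$ only through their averages over $N$ siblings. Its supremum in absolute value therefore has expectation $O(N^{-1/2})$.

For any vectors $D,g$ and any $z\ge0$,

$$\tfrac12\langle D,MD\rangle+\langle g,D\rangle\ge-\tfrac z2\|D\|^2-\tfrac12\langle g,(M+z)^{-1}g\rangle .$$

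Apply this at level $j$ with $z_j=z(t+u_j)$. Then (19) becomes

$$\mathbb E\mathcal M\ge-\frac12\sum_{j=1}^J\big[z_j\Delta+(\Gamma_j-\Gamma_{j-1})\gamma(z_j)\big]-CJN^{-1/2}-o(1).\tag{20}$$

*Step 4: evaluation of the sum.* The numbers $\gamma(z_j)$ are positive and nonincreasing in $j$. By summation by parts, the sum in (20) is nondecreasing in each of $\Gamma_1,\dots,\Gamma_J$. Up to $o(1)$, we may thus replace $\Gamma_j$ by $|\varphi'(t+u_j)|=\int_{t+u_j}^\infty\varphi''$ for $j\ge1$. The sum is then at most

$$\int_{t+u_0}^\infty\varphi''(u)\gamma(z_1)\,du+\sum_{j=1}^J\int_{t+u_j}^{t+u_{j-1}}\big[z_j+\varphi''(u)\gamma(z_j)\big]du .$$

In the first integral $z(u)\le z_1$, so the integrand is at most $\varphi''(u)\gamma(z(u))\le h_*(\varphi''(u))$. In the $j$-th remaining integral, the integrand is at most $h_*(\varphi''(t+u_j))$, because $\varphi''$ is decreasing. The total is therefore at most $-2\mathcal E(t)+O(1/J)$.

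Choosing $J$ large and then $N$ large gives $\mathbb E\mathcal M\ge\mathcal E(t)-\varepsilon/4$ for large $d$. This contradicts (18). ∎

## D. The Role of the Radius

*Proof of Corollary 4.4.* For $|\kappa|<1/2$, let $\mathcal E_\kappa$ be the threshold (5) for the matrix $(1+\kappa)M$. By Lemma C.1, each $y_k$ agrees w.h.p. with a stable algorithm. Stability does not refer to the matrix, so Theorem 4.3 applies to $y_k$ with $(1+\kappa)M$ in place of $M$. Subtracting the bound of Theorem 4.1, w.h.p.

$$\tfrac\kappa2\langle y_k,My_k\rangle\ge\mathcal E_\kappa(t_k)-\mathcal E_0(t_k)-2\varepsilon .$$

The minimizer in $h_*$ is unique. By the envelope theorem and dominated convergence, $(\mathcal E_\kappa(t)-\mathcal E_0(t))/\kappa\to\mathcal P(t)$ as $\kappa\to0$, uniformly in $t$. Taking $\kappa=\pm\sqrt\varepsilon$ gives both inequalities. ∎

*Proof of Proposition 4.5.* Take $\varphi(u)=e^{-u}$ and $M=\mu I$. Let $B$ be a ball of large radius $r$ with deterministic center $x_c$, let $x_0$ minimize $G$ on $B$, and put $b_r=\sqrt{2\log r}$. By stationarity, the following estimates do not depend on $x_c$.

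The ball $B$ contains at least $(r/3)^d$ points at mutual distance at least $3$. Comparing with independent Gaussians by Sudakov–Fernique, and using Borell–TIS, w.h.p.

$$G(x_0)\le-\sqrt{2(1-e^{-9/2})\log(r/3)}+o(1)\le-0.95\,b_r .$$

Next, if $\|x-x'\|=1$, then $G(x)+G(x')$ has variance $(2+2e^{-1/2})/d$, and $\sqrt{2+2e^{-1/2}}<1.8$. Cover $B$ by $(3r)^d$ unit balls. When $x$ ranges over one of them, the expected supremum of $|G(x)+G(x')|$ is at most an absolute constant. For large $r$, Borell–TIS and a union bound give, w.h.p.,

$$G(x)+G(x')\ge-1.8\,b_r\qquad\text{for all }x\in B,\ \|x-x'\|=1 .$$

The same argument gives $G\ge-2b_r$ on the $1$-neighborhood $B^+$ of $B$. Fix $r$ large enough that also $0.1\,b_r\ge2$. Then $G\ge G(x_0)+2$ on the unit sphere around $x_0$.

Choose $x_c$ with $\frac\mu2\|x_c\|^2=\Delta+2b_r+1$, and take $\mu$ so small that the quadratic varies by less than $1$ on $B^+$. Then $f\ge\Delta$ on the unit ball around $x_0$, and $f\ge f(x_0)+1$ on its boundary.

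The proof of Lemma A.2 applies unchanged when all $s_k=0$. It shows that w.h.p. SGD has steps of length $O(\tau)$ and satisfies $f(x_k)\le f(x_0)+\varepsilon$ for all $k\le K$. For small $\varepsilon$, SGD therefore cannot cross the boundary, and $f(x_K)\ge\Delta$. ∎
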